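\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\that}{\widehat{\theta}}

\title{A Short Proof of the Bernstein--von Mises Theorem for\\
Debiased Bayesian Semi-supervised Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

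\begin{document}
\maketitle

\begin{abstract}
Semi-supervised (SS) inference uses a large sample of covariates to sharpen what a small labeled sample says about an outcome. For the population mean, Sert, Chakrabortty and Bhattacharya constructed a debiased, cross-fitted posterior and proved a Bernstein--von Mises theorem for it in total variation, allowing the nuisance regression to converge arbitrarily slowly and to a wrong limit. A short, self-contained proof of that theorem is given. The idea is to condition on the variance parameters of the working model instead of integrating them out. The aggregated posterior is then exactly Gaussian, the theorem reduces to the convergence in probability of two scalars, and both limits follow from Chebyshev's inequality. The hypotheses are the original ones, including a lower bound on the limiting variance that the original proof uses without listing it; an example shows that this bound cannot be dropped. The argument also removes the additional Bayes risk condition from the theorem on the hierarchical variant of the method and, when the model does not change with the sample size, removes the fourth moment conditions.
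\end{abstract}

\noindent{\bf Keywords:} Semi-supervised inference; Bayesian debiasing; Cross-fitting; Gaussian scale mixture; Bernstein--von Mises theorem.

\section{Introduction and overview of contributions}\label{sec:intro}

In a semi-supervised (SS) study, an outcome $Y$ and covariates $X$ are recorded for $n$ units, and the covariates alone for $N$ further units. The second sample can improve inference on $\theta_0:=\bbE(Y)$ because
$\theta_0=\bbE\{Y-m(X)\}+\bbE\{m(X)\}$
for every integrable $m$, and the last term can be estimated without labels. Frequentist procedures built on this identity are well understood \citep{zhang2019,zhang2022,zrnic2024}.

\citet{sert2025a}, henceforth SCB, turned the identity into a procedure called {\it Bayesian debiased modeling and inference} (BDMI). On each of $K$ folds, BDMI draws a regression function from a posterior trained on the other folds and fits Gaussian working models to the residuals and the predictions. It then averages posterior draws across folds. The main result of SCB, their Theorem~4.2, is a {\it Bernstein--von Mises} (BvM) theorem for this aggregated posterior in total variation (TV). Their proof writes each fold posterior as a convolution of two $t$-distributions, reaches its Gaussian limit by bounding six TV distances, and then recombines the folds. It draws on seven auxiliary lemmas. To our knowledge, it is the only previous proof.

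We give a proof that treats the aggregated posterior in one step. Conditionally on the $2K$ variance parameters of the working models, this posterior is {\it exactly} a Gaussian law $\calN(\that,V)$. To compare it with the target $\calN(\that^*,\tau^2)$, it is therefore enough to show that
\[
(\that-\that^*)/\tau\ \to\ 0 \qquad\text{and}\qquad V/\tau^2\ \to\ 1 \qquad\text{in probability.}
\]
Both limits come from a single Chebyshev bound for averages over held-out data. No $t$-distribution, convolution inequality, quantitative Gaussian comparison or preliminary one-fold theorem is needed. As by-products, the hierarchical variant of BDMI is shown to need no stronger assumption than BDMI itself, and second moments are shown to suffice when the model is fixed.

The ingredients are classical. The conditional form of the normal posterior is textbook material \citep[Section~3.2]{gelman2013}. SCB themselves use a Gaussian scale mixture and the convexity of TV to compare a single $t$-distribution with a normal one (their Lemma~S4.4). Our contribution is to apply that device once, to the whole posterior, which makes the other distributional comparisons unnecessary. The treatment of the center $\that$ is the usual cross-fitting argument \citep{chernozhukov2018}, as it is in SCB, and we use the held-out bound in the form given by \citet{kennedy2020}. Among related methods, \citet{hofer2024} add independent posteriors for the two terms of the identity above when $m$ is given in advance, and \citet{sert2025b} extend the ideas of BDMI to treatment effects. BvM theorems for other semi-parametric posteriors are proved by \citet{ray2020}, \citet{yiu2025}, \citet{javurek2026} and \citet{rosa2026}. Our proof invokes no result from these papers or from SCB.

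Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:bdmi} describes the posterior and its mixture form. Section~\ref{sec:theory} states the theorem and its consequences, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplement: Section~\ref{supp:main} contains the entire proof of the main theorem, and Section~\ref{supp:rest} covers the remaining claims.

\section{The problem setup and preliminaries}\label{sec:setup}

Let $Z=(Y,X)\in\mathbb{R}\times\mathbb{R}^p$ have law $P$. The data consist of the labeled observations $Z_1,\dots,Z_n$ and the unlabeled observations $X_{n+1},\dots,X_{n+N}$. We write $Z_i=(Y_i,X_i)$ for $i>n$ as well; the unobserved outcomes never enter a statistic.

\begin{assumption}[The SS setting]\label{ass:ss}
(i) As $n\to\infty$, $n/N\to c\in[0,1)$. (ii) $Z_1,\dots,Z_{n+N}$ are independent with common law $P$, which has finite second moments.
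\end{assumption}

\begin{remark}
This is Assumption~2.1 of SCB. They allow $p$ to diverge, so we allow $P$, and the function $m^*$ introduced below, to change with $n$.
\end{remark}

\subsection{Preliminaries: Notation}

For a function $h$ of $Z$ and an index set $B$, let
\[
Ph:=\int h\,dP,\qquad \|h\|_q:=(P|h|^q)^{1/q},\qquad P_Bh:=\frac1{|B|}\sum_{i\in B}h(Z_i),
\]
and let $\sigma^2(h):=Ph^2-(Ph)^2$ and $s_B^2(h):=P_Bh^2-(P_Bh)^2$ be the population and empirical variances. A random $h$ is held fixed in these integrals. A standard deviation is a seminorm bounded by the corresponding $L_2$ norm, so
\begin{equation}\label{eq:seminorm}
|\sigma(f)-\sigma(g)|\le\|f-g\|_2
\qquad\text{and}\qquad
|s_B(f)-s_B(g)|^2\le P_B(f-g)^2 .
\end{equation}
We write $\calN(a,v)$ for the normal law with mean $a$ and variance $v$, which is a point mass if $v=0$, and $\|Q-Q'\|_{\TV}:=\sup_A|Q(A)-Q'(A)|$. The symbols $\bbP$, $\bbE$, $\Op$ and $\op$ refer to all sources of randomness jointly. A subscript, as in $\bbE_W$, means that only the indicated variable is integrated out.

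\section{The BDMI posterior}\label{sec:bdmi}

\subsection{Construction: Working likelihood and cross-fitting}\label{sec:construction}

We recall the construction in Section~3.3 of SCB, in a notation that treats labeled and unlabeled data alike. Let $K\ge2$ divide $n$ and $N$. Partition the labeled indices into $I_1,\dots,I_K$, each of size $n/K$, and the unlabeled indices into $J_1,\dots,J_K$, each of size $N/K$. The partition is independent of the data and is regarded as fixed. We call these $2K$ sets {\it blocks}, let $\sum_B$ run over all of them, and take $n$ so large that each has at least three elements.

For each $k$, an arbitrary regression method applied to $\calS_k:=\{Z_i:i\le n,\ i\notin I_k\}$ gives a nuisance posterior $\Pi_m^{(k)}(\cdot\mid\calS_k)$. One function $\tm_k$ is drawn from it, independently over $k$ given the data. Thus $\tm_k$ is independent of the observations in $I_k\cup J_k$. Put
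\[
f_{I_k}(Z):=Y-\tm_k(X)\qquad\text{and}\qquad f_{J_k}(Z):=\tm_k(X).
\]
The working model treats the values $f_B(Z_i)$, $i\in B$, as independent $\calN(\mu_B,v_B)$ variables. On fold $k$ the means are $\mu_{I_k}=b_k$ and $\mu_{J_k}=\theta_k-b_k$, where $b_k$ represents the bias of $\tm_k$, and $(\theta_k,b_k,v_{I_k},v_{J_k})$ has the improper prior density $1/(v_{I_k}v_{J_k})$. Let $\Pi_\theta^{(k)}$ be the marginal posterior of $\theta_k$. The {\it aggregated posterior} $\Pi_\theta$ is the law of
\begin{equation}\label{eq:aggregate}
\frac1K\sum_{k=1}^K\theta_k\ =\ \frac1K\sum_B\mu_B
\end{equation}
when the parameters of the $K$ folds are drawn independently from their posteriors. If $s_B(f_B)=0$, we set $\mu_B=P_Bf_B$ and $v_B=0$. This is the zero-scale case of the posterior formula in SCB.

\subsection{Conditioning on the variances: A Gaussian mixture}

\begin{proposition}\label{prop:mixture}
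Let $W=(W_B)_B$ consist of independent variables $W_B\sim\chi^2_{|B|-1}$, independent of the data and the nuisance draws. Then
\begin{equation}\label{eq:mixture}
\Pi_\theta=\bbE_W\,\calN(\that,V),\qquad\text{where}\quad
\that:=\frac1K\sum_BP_Bf_B
\quad\text{and}\quad
V:=\frac1{K^2}\sum_B\frac{s_B^2(f_B)}{W_B}.
\end{equation}
\end{proposition}

This identity holds for every realization of the data and the draws $\tm_k$. In particular, the overlap between the training sets $\calS_k$ plays no role in it. The center $\that$ is the posterior mean.

\section{Theoretical properties of the BDMI posterior}\label{sec:theory}

For a non-random $m^*$ with $\|m^*\|_2<\infty$, not necessarily equal to $\bbE(Y\mid X=\cdot\,)$, define
\[
\that^*:=\frac1n\sum_{i=1}^n\{Y_i-m^*(X_i)\}+\frac1N\sum_{i=n+1}^{n+N}m^*(X_i),
\qquad
\tau^2:=\frac{\Var\{Y-m^*(X)\}}{n}+\frac{\Var\{m^*(X)\}}{N}.
\]
These are $\that_{\mathrm{BDM}}(m^*)$ and $\tau^2_{n,N}(m^*)$ in the notation of SCB.

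\begin{assumption}\label{ass:nuisance}
The number $K$ is fixed, and the following hold for $k=1,\dots,K$.
\begin{itemize}
\item[(i)] {\it Moments:} $\|\tm_k(X)\|_4=\Op(1)$ and $\|Y-\tm_k(X)\|_4=\Op(1)$.
\item[(ii)] {\it Contraction:} $\Pi_m^{(k)}(\|m-m^*\|_2>a_n\mid\calS_k)=\op(1)$ for some sequence $a_n\to0$.
\item[(iii)] {\it Non-degeneracy:} $\liminf_n n\tau^2>0$.
\end{itemize}
\end{assumption}

\begin{remark}[Discussion on Assumption~\ref{ass:nuisance}]\label{rem:nondegenerate}
Conditions (i) and (ii) are Assumption~4.1 of SCB. Condition (iii) is not listed there, but their proof uses it explicitly, in the bounds on the terms $T_{21}$ and $T_{22}$ in their Section~S4.4. The theorem is false if it is omitted: Section~\ref{supp:example} gives an example that satisfies all the other conditions and in which the TV distance tends to one. Condition (iii) holds whenever $\bbE\{\Var(Y\mid X)\}$ is bounded away from zero.
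\end{remark}

\begin{theorem}[Main result; Theorem~4.2 of SCB]\label{thm:main}
Under Assumptions~\ref{ass:ss} and~\ref{ass:nuisance},
\[
\big\|\Pi_\theta-\calN(\that^*,\tau^2)\big\|_{\TV}\ \to\ 0
\qquad\text{in mean, and hence in probability, as } n\to\infty .
\]
\end{theorem}

The one-fold theorem and the expansion of the posterior mean (Theorem~4.1 and Corollary~4.1 of SCB) come out of the same proof. Let $\that^*_k:=P_{I_k}\{Y-m^*(X)\}+P_{J_k}m^*(X)$.

\begin{corollary}[One fold and the posterior mean]\label{cor:fold}
Under the same assumptions,
$\bbE\|\Pi^{(k)}_\theta-\calN(\that^*_k,K\tau^2)\|_{\TV}\to0$ for each $k$, and $\sqrt n\,(\that-\that^*)=\op(1)$.
\end{corollary}

\begin{remark}[Proof techniques]
Integrating out the variances produces a convolution of $2K$ Student laws, which SCB take apart and approximate factor by factor. This requires each sample variance to be consistent in {\it ratio}, for which they use the formula for the variance of a sample variance. In \eqref{eq:mixture} the variances simply add, so an {\it absolute} error of $\op(1)$ in each block is enough. We never divide by the variance of a single block. A constant limit $m^*$, for which the unlabeled variances tend to zero, therefore needs no separate treatment. The only fact about distances between Gaussian laws that we use is that $\calN(a,v)\to\calN(0,1)$ in TV as $(a,v)\to(0,1)$.
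\end{remark}

\subsection{A fixed model: Second moments suffice}

Assumption~\ref{ass:nuisance}~(i) forces $Y$ to have a finite fourth moment. Its only role is to supply a law of large numbers when the model changes with $n$.

\begin{corollary}\label{cor:moments}
If $P$ and $m^*$ do not depend on $n$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:fold} hold without Assumption~\ref{ass:nuisance}~{\rm(i)}.
\end{corollary}

\subsection{The hierarchical variant: h-BDMI}

SCB also consider h-BDMI, which redraws the nuisance functions for every draw of $\theta$. Its fold posteriors and aggregated posterior are
$\widetilde\Pi_\theta^{(k)}=\bbE_{\tm}\,\Pi_\theta^{(k)}$ and $\widetilde\Pi_\theta=\bbE_{\tm}\,\Pi_\theta$,
where $\bbE_{\tm}$ integrates over $\tm_1,\dots,\tm_K$ given the data. Their Theorem~4.3 proves a BvM theorem for $\widetilde\Pi_\theta^{(k)}$ after strengthening Assumption~\ref{ass:nuisance}~(ii) to the Bayes risk condition $\int\|m-m^*\|_2^2\,\Pi_m^{(k)}(dm\mid\calS_k)=\op(1)$. The strengthening is unnecessary.

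\begin{corollary}\label{cor:hier}
Under the assumptions of Theorem~\ref{thm:main}, or those of Corollary~\ref{cor:moments},
\[
\bbE\big\|\widetilde\Pi_\theta-\calN(\that^*,\tau^2)\big\|_{\TV}\to0
\qquad\text{and}\qquad
\bbE\big\|\widetilde\Pi^{(k)}_\theta-\calN(\that^*_k,K\tau^2)\big\|_{\TV}\to0\quad\text{for each }k.
\]
\end{corollary}

\section{Concluding discussions}\label{sec:conclusion}

The Gaussian shape of the BDMI posterior is built into its working model. What remains to be proved is what a frequentist analysis of the same estimator also needs: that the cross-fitted mean is equivalent to its oracle version, and that the variance is estimated consistently. Like the theorem itself, the proof concerns the prior of Section~\ref{sec:construction} and a fixed number of folds. A prior under which the means are not conditionally Gaussian would need a further argument.

\clearpage
\section*{Supplement}
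\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of the main results}\label{supp:main}

\subsection{Proof of Proposition~\ref{prop:mixture}}

The change of variables $(\theta_k,b_k)\mapsto(\mu_{I_k},\mu_{J_k})$ preserves Lebesgue measure, so the prior and the likelihood both factor over blocks. The pairs $(\mu_B,v_B)$ are therefore independent under the posterior. With $r=|B|$ and $s=s_B(f_B)>0$, the density of $(\mu_B,v_B)$ is proportional to
\[
\frac1v\prod_{i\in B}v^{-1/2}e^{-\{f_B(Z_i)-\mu\}^2/(2v)}
=\Big[v^{-1/2}e^{-r(\mu-P_Bf_B)^2/(2v)}\Big]\Big[v^{-(r-1)/2-1}e^{-rs^2/(2v)}\Big].
\]
Hence $\mu_B\mid v_B\sim\calN(P_Bf_B,\,v_B/r)$, and $v_B/r$ has the law of $s^2/W_B$. Both statements hold by convention if $s=0$. Given all the $v_B$, the quantity \eqref{eq:aggregate} is a sum of independent normal variables, with mean $\that$ and variance $K^{-2}\sum_Bv_B/|B|$. This variance has the law of $V$. \qed

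\subsection{Proof of Theorem~\ref{thm:main}}\label{supp:thm}

{\it Step 1: Reduction to two scalars.}
Let $\psi(a,v):=\|\calN(a,v)-\calN(0,1)\|_{\TV}\le1$. For $v>0$ we have $\psi(a,v)=\int(\phi_{0,1}-\phi_{a,v})_+$, where $\phi_{a,v}$ is the density of $\calN(a,v)$. So $\psi(a,v)\to0$ as $(a,v)\to(0,1)$, by dominated convergence. By \eqref{eq:mixture}, the convexity of TV and the substitution $x\mapsto(x-\that^*)/\tau$,
\[
\bbE\big\|\Pi_\theta-\calN(\that^*,\tau^2)\big\|_{\TV}
\ \le\ \bbE\big\|\calN(\that,V)-\calN(\that^*,\tau^2)\big\|_{\TV}
\ =\ \bbE\,\psi\Big(\frac{\that-\that^*}{\tau},\frac{V}{\tau^2}\Big).
\]
Since $\psi$ is bounded and $\liminf n\tau^2>0$, it suffices to prove that
$\sqrt n\,(\that-\that^*)=\op(1)$ and $n(V-\tau^2)=\op(1)$.

\medskip\noindent
{\it Step 2: Held-out averages.}
Let $B\in\{I_k,J_k\}$, and let $h$ be a function determined by $\tm_k$ with $\|h\|_2=\Op(1)$. We may ignore the event $\|h\|_2=\infty$, whose probability tends to zero. Given $\tm_k$, the observations in $B$ are independent with law $P$. Chebyshev's inequality therefore gives, for $t>0$,
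$\bbP\{|B|^{1/2}|(P_B-P)h|>t\|h\|_2\}\le t^{-2}$,
first conditionally on $\tm_k$ and then unconditionally. As $n/|B|$ is bounded,
\begin{equation}\label{eq:heldout}
\sqrt n\,(P_B-P)h=\Op(1)\,\|h\|_2 .
\end{equation}

\medskip\noindent
{\it Step 3: The center.}
Define $f_B^*$ as $f_B$ with $m^*$ in place of $\tm_k$, so that $\that^*=K^{-1}\sum_BP_Bf_B^*$ and $\tau^2=K^{-2}\sum_B\sigma^2(f_B^*)/|B|$. By Assumption~\ref{ass:nuisance}~(ii) and bounded convergence,
\[
\bbP(\|f_B-f_B^*\|_2>a_n)=\bbE\,\Pi_m^{(k)}(\|m-m^*\|_2>a_n\mid\calS_k)\to0,
\]
so $\|f_B-f_B^*\|_2=\op(1)$. The function $f_B-f_B^*$ equals $m^*-\tm_k$ for $B=I_k$ and $\tm_k-m^*$ for $B=J_k$, so the terms $P(f_B-f_B^*)$ cancel in pairs. By \eqref{eq:heldout},
\begin{equation}\label{eq:center}
\sqrt n\,(\that-\that^*)=\frac1K\sum_B\sqrt n\,(P_B-P)(f_B-f_B^*)=\op(1).
\end{equation}

\medskip\noindent
{\it Step 4: The variance.}
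By Assumption~\ref{ass:nuisance}~(i), both $\|f_B\|_2\le\|f_B\|_4$ and $\|f_B^2\|_2=\|f_B\|_4^2$ are $\Op(1)$, and hence so are $Pf_B$ and $\sigma(f_B)$. Apply \eqref{eq:heldout} to $h=f_B$ and $h=f_B^2$, and then use $|\sigma(f_B)-\sigma(f_B^*)|\le\|f_B-f_B^*\|_2=\op(1)$:
\begin{equation}\label{eq:variance}
s_B^2(f_B)=P_Bf_B^2-(P_Bf_B)^2=\sigma^2(f_B)+\op(1)=\sigma^2(f_B^*)+\op(1)=\Op(1).
\end{equation}
Finally, $W_B/|B|\to1$ in probability, since $W_B$ has mean $|B|-1$ and variance $2(|B|-1)$. Thus
\[
n(V-\tau^2)=\frac1{K^2}\sum_B\frac{n}{|B|}\Big\{\frac{|B|}{W_B}\,s_B^2(f_B)-\sigma^2(f_B^*)\Big\}=\op(1).
\]
Together with \eqref{eq:center} and Step~1, this proves the theorem. \qed

\section{Proofs of the remaining results}\label{supp:rest}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:fold}}

For the first claim, repeat Section~\ref{supp:main} with the sums restricted to $B\in\{I_k,J_k\}$ and the prefactors $K^{-1}$ and $K^{-2}$ deleted. Then $\Pi_\theta$, $\that^*$ and $\tau^2$ become $\Pi_\theta^{(k)}$, $\that_k^*$ and $K\tau^2$. The second claim is \eqref{eq:center}. \qed

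\subsection{Proof of Corollary~\ref{cor:moments}}

Assumption~\ref{ass:nuisance}~(i) was used only to show that $s_B^2(f_B)=\sigma^2(f_B^*)+\op(1)=\Op(1)$. We obtain this instead by a standard argument for cross-fitted variance estimators; see, e.g., \citet{chernozhukov2026}. By \eqref{eq:seminorm} and Markov's inequality given $\tm_k$,
\[
|s_B(f_B)-s_B(f_B^*)|^2\le P_B(f_B-f_B^*)^2=\Op(1)\,\|f_B-f_B^*\|_2^2=\op(1).
\]
Since $P$ and $f_B^*\in L_2(P)$ are fixed, the law of large numbers gives $s_B(f_B^*)\to\sigma(f_B^*)<\infty$ in probability. \qed

\subsection{Proof of Corollary~\ref{cor:hier}}

The law $Q:=\calN(\that^*,\tau^2)$ does not depend on the nuisance draws. By convexity, as in the first step of the proof of Theorem~4.3 in SCB, $\|\widetilde\Pi_\theta-Q\|_{\TV}\le\bbE_{\tm}\|\Pi_\theta-Q\|_{\TV}$. Taking expectations over the data gives
$\bbE\|\widetilde\Pi_\theta-Q\|_{\TV}\le\bbE\|\Pi_\theta-Q\|_{\TV}\to0$.
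The one-fold claim follows in the same way from Corollary~\ref{cor:fold}. \qed

\subsection{The example in Remark~\ref{rem:nondegenerate}}\label{supp:example}

Let $Y=X\sim\calN(0,1)$, $m^*(x)=x$ and $N=n^2$, and let each $\Pi_m^{(k)}$ be the point mass at the function $x\mapsto(1+n^{-1/4})x$. Assumptions~\ref{ass:ss} and~\ref{ass:nuisance}~(i)--(ii) hold with $a_n=n^{-1/4}$, while $\tau=1/n$. Keeping only the block $I_1$ in \eqref{eq:mixture},
\[
V\ \ge\ \frac{n^{-1/2}s_{I_1}^2(X)}{K^2\,W_{I_1}}\ =\ \frac{n^{-3/2}}{K}\{1+\op(1)\}.
\]
Let $A$ be the interval with center $\that^*$ and radius $n^{-7/8}$. Then $\calN(\that^*,\tau^2)(A)\to1$. On the other hand, the density of $\calN(\that,V)$ is at most $(2\pi V)^{-1/2}$, so
$\bbE\,\Pi_\theta(A)\le\bbE\min(1,\,n^{-7/8}V^{-1/2})\to0$.
Hence $\|\Pi_\theta-\calN(\that^*,\tau^2)\|_{\TV}\to1$ in probability. \qed

\end{document}
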